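# The entropy cost of Pauli channel estimation with bounded quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gong showed that, at constant accuracy, $O(\log n)$ ancilla qubits and $\mathrm{poly}(n)$ measurements suffice to estimate the eigenvalues of an $n$-qubit Pauli channel. Their protocol resets its registers exponentially many times between measurements. We prove that an exponential removal of entropy is unavoidable.

With $k\le n$ ancillas, estimating each eigenvalue of an arbitrary Pauli channel to error $\epsilon\le0.99$, with failure probability $\delta\le1/3$ per eigenvalue, requires removing $\Theta(n2^{n-k}\epsilon^{-2}\log(1/\delta))$ bits of entropy. The lower bound allows adaptivity, mid-circuit measurements and any number of queries. It implies that if the processing between queries is unitary, or even unital, then $\Theta(2^{n-k}\epsilon^{-2}\log(1/\delta))$ measurements are needed, which is achievable without concatenation.

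Saving measurements raises the cost further. For fixed $\epsilon\le1/24$, every protocol with $O(\log n)$ ancillas and $\mathrm{poly}(n)$ end-of-round measurements removes $4^n/\mathrm{poly}(n)$ bits. The Chen–Gong protocol matches this up to polynomial factors.

In contrast, an eigenvalue exactly equal to $1$, hidden in an otherwise completely depolarizing channel, can be detected with one ancilla at a cost of two bits.

## 1 Introduction

Estimating the eigenvalues of a Pauli channel is a basic step in benchmarking quantum hardware, and a standard test of what quantum memory is worth. With $k\le n$ ancilla qubits, $O(2^{n-k}/\epsilon^2)$ single-query experiments estimate each eigenvalue to error $\epsilon$ with constant confidence [2]. Protocols that measure after every query cannot do better [4].

Chen and Gong [1] found a way around this barrier. Their protocol is *concatenating*: it makes many queries, separated by data-processing channels, before each measurement. It uses only $O(\log n/\epsilon^2)$ ancillas and $\tilde O(n^2/\epsilon^2)$ measurements. Wang et al. [5] repaired one step of the proof and reduced the number of ancillas to a constant.

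The data-processing channels of [1] are irreversible. They discard qubits and prepare new ones, and the authors explain the protocol's success by its ability to "pump out entropy." Resets are free when only measurements are counted, although on a device the two are similar operations. There are two reasons to hope that most of the resets could be avoided.

**(A) Reversible processing.** Irreversible computations can often be replaced by reversible ones that uncompute their scratch space. The protocol of [1] records only polynomially many bits, so the size of its transcript does not force a large cost.

**(B) Gentle queries.** Exponentially many queries are necessary [1], but a query need not produce much entropy. The learner can probe the channel with a nearly maximally mixed state and accumulate the weak response coherently.

This leads to the following question.

> *How much entropy must a learner with $k$ ancilla qubits remove in order to estimate a Pauli channel, if queries are free?*

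We define the *entropy cost* of a protocol as the expected net decrease in the entropy of its $n+k$ qubits caused by its own operations. Unitary gates cost nothing. Measuring or resetting a qubit costs at most one bit. Our main result determines this cost up to a constant factor.

**Theorem 1** (Informal, see Theorem 6). *Let $k\le n$, $\epsilon\le0.99$ and $\delta\le1/3$. With $k$ ancillas, the optimal worst-case entropy cost of estimating each Pauli eigenvalue to error $\epsilon$, with failure probability $\delta$ per eigenvalue, is*
$$\Theta\big(n\,2^{n-k}\epsilon^{-2}\log(1/\delta)\big)\ \text{bits}.$$

The upper bound is the non-concatenating protocol of [2]. Thus, once single-qubit resets are counted together with single-qubit measurements, concatenation saves at most a constant factor. The same bound holds for arbitrarily weak noise, with $\epsilon$ taken relative to the noise strength. Estimating all eigenvalues simultaneously, as in [1], is at least as hard and costs at most a further factor $O(n)$.

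The proof also determines the measurement complexity when the processing between queries cannot remove entropy.

**Theorem 2** (Informal, see Theorem 6). *In the setting of Theorem 1, suppose that every data-processing channel is unital. Then the optimal number of measurements is $\Theta(2^{n-k}\epsilon^{-2}\log(1/\delta))$, however many queries precede each one.*

Our next result shows that a protocol with few measurements pays roughly the square of the optimal entropy cost.

**Theorem 3** (Informal, see Theorem 7). *Fix $\epsilon\le1/24$. Every concatenating protocol with $O(\log n)$ ancillas and $\mathrm{poly}(n)$ end-of-round measurements that estimates the eigenvalues to error $\epsilon$ has entropy cost at least $4^n/\mathrm{poly}(n)$.*

At fixed $\epsilon$ the protocol of [1] costs $4^n\mathrm{poly}(n)$ bits, so it is optimal in this class up to polynomial factors.

Lower bounds on queries do not by themselves give lower bounds on entropy. In fact, hope (B) is realized for the problem that [1] uses to prove its exponential query lower bound.

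**Theorem 4** (Informal, see Theorem 5). *One ancilla, unitary processing, one reset and one single-qubit measurement suffice to distinguish the completely depolarizing channel from a channel whose only nontrivial nonzero eigenvalue equals $1$ and has an unknown location.*

If that eigenvalue is $0.99$ instead, the same task with one ancilla costs $\Omega(n2^n)$ bits.

### 1.1 Related works

Table 1 compares our bounds with the closest earlier ones.

| Source | Ancillas | Processing between queries | Resource | Lower bound |
|---|---|---|---|---|
| [1, 3] | $0$ | arbitrary | measurements | $\Omega(2^n/\epsilon^2)$ |
| [4] | $k$ | no concatenation | queries | $\Omega(2^{n-k}/\epsilon^2)$ |
| [1] | $k$ | arbitrary | queries | $\Omega(2^{(n-k)/3})$ |
| Theorem 6 | $k$ | unital | measurements | $\Omega(2^{n-k}/\epsilon^2)$ |
| Theorem 6 | $k$ | arbitrary | entropy | $\Omega(n2^{n-k}/\epsilon^2)$ |
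| Theorem 7 | $k$ | arbitrary, $o(2^{n-k}/\epsilon^2)$ rounds | entropy | $\Omega(4^n/(16^k\epsilon^2))$ |

*Table 1: Eigenvalue estimation at constant confidence and sufficiently small $\epsilon$.*

**Learning with restricted resources.** The bound of [3] allows mid-circuit measurements but no entanglement with an ancilla. Further query bounds under entanglement restrictions appear in [6, 7]. Tao and Shen [8] prove an $\Omega(2^{n-k}/\epsilon^2)$ copy bound for Pauli observables of a *state* with persistent memory. They balance the new signal against a quadratic loss term, which is similar in spirit to our argument. None of these bounds concerns entropy.

Fawzi, Oufkir and Stilck França [9] study unital processing, without ancillas, for learning Pauli error rates. Appendix A gives a tight adaptive bound for their problem, for small enough error and every $k\le n$. Unital controls also appear in work on noisy qubit metrology [10].

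**Entropy and dissipation.** Our cost measure is motivated by Landauer's principle [11] and by the need for fresh qubits in noisy computation [12]. We use the comparison between relative entropy and the Bogoliubov–Kubo–Mori norm from Gao and Rouzé [13]. The channel chain rule of [14] has a correction term that does not depend on the input state, so it charges every query equally. State-dependent chain rules of a different form appear in [15]. We need a correction term that is controlled by the entropy the query produces.

Theorem 4 applies the Zeno effect as in interaction-free measurement [16] and bomb queries [17], with one clean qubit [18].

### 1.2 Outlook

Three gaps remain. For simultaneous estimation, our bounds differ by a factor $O(n)$. The factor $16^k$ in Theorem 7 comes from a dimension count, and we do not claim that it is optimal. We also do not determine how the exponential cost of detection falls to a constant as the hidden eigenvalue approaches $1$. All our lower bounds are for the worst case and do not address geometrically local noise.

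### 1.3 Roadmap

Section 2 describes the ideas, and Section 3 gives the model and tools. Section 4 proves Theorem 4. Section 5 proves Theorems 1 and 2, and Section 6 proves Theorem 3. Appendix A treats error rates.

## 2 Overview of techniques

**Charging information to entropy.** We compare the completely depolarizing channel with a *spike* of height $\epsilon$ at a Pauli operator $P_a$. The two act differently only on the $P_a$-component of the input $\rho$. Let $b_a(\rho)$ be the squared length of that component in a suitable norm. The components are orthogonal, and $\sum_a b_a(\rho)$ is at most $O(2^{n+k}/n)$ times the entropy produced by depolarizing $\rho$.

It therefore suffices to show that a query adds only $O(\epsilon^2b_a(\rho))$ to the relative entropy between the two hypotheses. The difficulty is a cross term between the new signal and the information already stored in the ancillas. This term is linear in the $P_a$-component, so for gentle queries it can far exceed $b_a(\rho)$. When $\epsilon<1$, however, the spike erases the system with probability $1-\epsilon$. We show that the information lost to this erasure pays for the cross term. At $\epsilon=1$ there is no erasure, and the Zeno protocol exploits this.

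**Few measurements.** Inside a round, information must pass from the system into $k$ qubits in order to last. A data-processing channel can transfer only a $16^k$-dimensional space of system operators, and a typical $P_a$ is almost orthogonal to that space. This replaces $2^{n+k}/n$ by $16^k$, except at the last query of a round. The projection of $P_a$ may have large operator norm, so here we use a divergence with bounded gradient.

## 3 Preliminaries

### 3.1 Problem description

Let $S$ be the $n$-qubit system and $Q$ the $k$ ancillas, where $n\ge1$ and $0\le k\le n$. Put $d=2^n$ and $M=2^{n+k}$. A Pauli channel with error rates $p_x$ and eigenvalues $\lambda_a$ acts by
$$\Lambda(\rho)=\sum_{x\in\mathbb Z_2^{2n}}p_xP_x\rho P_x,\qquad \Lambda(P_a)=\lambda_aP_a,\qquad \lambda_a=\sum_xp_x(-1)^{\langle a,x\rangle}.$$
Here $\langle\cdot,\cdot\rangle$ is the symplectic form. Channels act as the identity on registers that are not mentioned.

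**Problem 1** (Eigenvalue estimation). *Let $0<\eta\le1$. Given queries to a Pauli channel with $p_0\ge1-\eta$, output estimates such that $\Pr[|\hat\lambda_a-\lambda_a|<\epsilon\eta]\ge1-\delta$ for every $a$.*

At $\eta=1$ there is no promise and the error is $\epsilon$.

For an operator $\rho$ on $SQ$, write $\rho^{(a)}=\mathrm{Tr}_S[(P_a\otimes I)\rho]$, so that $\rho^{(0)}=\rho_Q$. The completely depolarizing channel and the spike channels are
$$\Lambda_{\rm dep}(\rho)=\bar\rho:=\frac Id\otimes\rho^{(0)},\qquad \Gamma_{a,\theta}(\rho)=\bar\rho+\theta\,\frac{P_a}d\otimes\rho^{(a)}\qquad(a\ne0,\ |\theta|\le1).$$
The error rates of $\Gamma_{a,\theta}$ are $4^{-n}(1\pm\theta)$, so it is a channel.

**Problem 2** (Spike detection at height $\epsilon$). *The channel is either $\Lambda_{\rm dep}$ or $\Gamma_{a,\epsilon}$ for some $a\neq0$. Decide which, with error probability at most $\delta$ on each of these channels.*

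### 3.2 Basic results in quantum information

For positive semidefinite operators, not necessarily normalized, put
$$H(X)=-\mathrm{Tr}\,X\ln(X/\mathrm{Tr}X),\qquad D(X\|Y)=\mathrm{Tr}\,X(\ln X-\ln Y).$$
We use concavity of $H$, joint convexity of $D$, and the data-processing inequality.

For Hermitian $\Xi$ supported on the support of $Y\ge0$, the Bogoliubov–Kubo–Mori norm is given by
$$\|\Xi\|_Y^2=\int_0^\infty\mathrm{Tr}\big[\Xi(Y+s)^{-1}\Xi(Y+s)^{-1}\big]\,ds.$$
This is the second derivative of $\varphi(Y)=\mathrm{Tr}\,Y\ln Y$ in the direction $\Xi$. The following facts are known [13, 19].

**Lemma 1.**

1. *If $Y\le cY'$, then $\|\Xi\|_{Y'}^2\le c\|\Xi\|_Y^2$.*
2. *For every channel $\mathcal N$, we have $\|\mathcal N\Xi\|_{\mathcal NY}\le\|\Xi\|_Y$.*
3. *If $0\le X\le cY$ with $c>1$ and $\mathrm{Tr}X=\mathrm{Tr}Y$, then*
$$\frac{\ln c}{2c}\|X-Y\|_Y^2\le D(X\|Y)\le\|X-Y\|_Y^2.$$
4. *There is a Hermitian $L$, supported on the support of $Y$, with $\Xi=(LY+YL)/2$ and $\mathrm{Tr}\,LYL\le\|\Xi\|_Y^2$.*
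5. *If $O_i$ are Hermitian, pairwise trace-orthogonal operators on $\mathbb C^r$, then*
$$\Big\|\sum_i\frac{O_i}r\otimes V_i\Big\|^2_{(I/r)\otimes U}=\sum_i\frac{\mathrm{Tr}\,O_i^2}r\,\|V_i\|_U^2.$$

*Proof.* Part 1 follows by scaling and because inversion reverses the operator order. Part 2 is the monotonicity of this metric under channels [19]. Part 5 follows from the definition.

For part 3, Taylor's formula gives
$$D(X\|Y)=\int_0^1(1-t)\|X-Y\|^2_{Y_t}\,dt,\qquad Y_t=(1-t)Y+tX.$$
We have $(1-t)Y\le Y_t\le(1+t(c-1))Y$. Apply part 1, and note that Chebyshev's integral inequality gives $\int_0^1\frac{1-t}{1+t(c-1)}\,dt\ge\frac{\ln c}{2(c-1)}$.

For part 4, work in an eigenbasis of $Y$ with eigenvalues $y_i$, and set $L_{ij}=2\Xi_{ij}/(y_i+y_j)$. Then $\mathrm{Tr}\,LYL$ is the sum of the $|\Xi_{ij}|^2$ divided by the arithmetic mean of $y_i$ and $y_j$. The quantity $\|\Xi\|_Y^2$ is the same sum with the logarithmic mean, which is no larger than the arithmetic mean. ∎

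For $\rho\ge0$ on $SQ$, define
$$g(\rho)=D(\rho\|\bar\rho)=H(\bar\rho)-H(\rho),\qquad b_a(\rho)=\|\rho^{(a)}\|^2_{\rho^{(0)}}.$$
The latter is well defined because $\pm\rho^{(a)}\le\rho^{(0)}$.

**Lemma 2.** *For every $\rho\ge0$ on $SQ$,*
$$\sum_{a\ne0}b_a(\rho)\le\frac{2M}{\ln M}\,g(\rho)\le2M\,\mathrm{Tr}\rho,\qquad \max_{a\ne0}b_a(\rho)\le6g(\rho).$$

*Proof.* A pure state $\psi$ of Schmidt rank $r\le2^k$ has $\langle\psi|I\otimes\psi_Q^{-1}|\psi\rangle=r$, with the inverse taken on the support. Hence $|\psi\rangle\langle\psi|\le r\,I\otimes\psi_Q$. Summing over a decomposition of $\rho$ gives $\rho\le M\bar\rho$, and therefore $g(\rho)\le\mathrm{Tr}\rho\cdot\ln M$. By Lemma 1(5), $\sum_{a\ne0}b_a(\rho)=\|\rho-\bar\rho\|_{\bar\rho}^2$. The first claim follows from Lemma 1(3).

For the second claim, $\Gamma_{a,1}$ fixes $\bar\rho$, and $\Gamma_{a,1}\rho\le2\bar\rho$. Thus $g(\rho)\ge D(\Gamma_{a,1}\rho\|\bar\rho)\ge\frac{\ln2}4b_a(\rho)$. ∎

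### 3.3 Tree representation and entropy cost

**Definition 1** (Protocol). A $k$-ancilla protocol is a finite rooted tree of any size. When it is run on $\Lambda$, each node $u$ carries an operator $\rho_u\ge0$ on $SQ$, whose trace is the probability of reaching $u$. The root carries $I/M$.

- A *query node* has one child, which carries $\Lambda\rho_u$.
- A *control node* applies an arbitrary quantum instrument on $SQ$ and has one child for each outcome.
- A *leaf* specifies an output. We write $\mathbb P_\Lambda$ for the distribution on leaves.

Control nodes include state preparations, channels, coin flips and mid-circuit measurements. Classical memory is unlimited.

A *$T$-round protocol* is the special case studied in [1]. Each of at most $T$ rounds prepares a new state, makes queries separated by data-processing channels, and ends with one measurement of $SQ$. All choices may depend on random coins and on the outcomes of earlier rounds.

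**Definition 2** (Entropy cost). The entropy cost and the entropy production, in bits, are
$$\mathsf{Cost}(\Lambda)=\frac1{\ln2}\sum_{u\text{ control}}\Big[H(\rho_u)-\sum_{v\text{ child of }u}H(\rho_v)\Big],$$
$$\mathsf{Prod}(\Lambda)=\frac1{\ln2}\sum_{u\text{ query}}\big[H(\Lambda\rho_u)-H(\rho_u)\big].$$
The cost of a protocol is the supremum of $\mathsf{Cost}(\Lambda)$ over the allowed channels.

Control operations that raise the entropy count negatively, which only strengthens a lower bound. Conditioned on reaching a node, a unital channel or a coin flip costs at most zero, and any instrument costs at most $n+k$.

A single-qubit reset costs at most one bit, by subadditivity. A single-qubit projective measurement also costs at most one bit, because dephasing does not lower entropy and the outcome has at most one bit of entropy. So for circuits built from unitary gates and these two operations, $\mathsf{Cost}$ is a lower bound on the expected number of resets and measurements. Allowing a pure initial state would save at most $n+k$ bits.

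**Lemma 3.** *For every protocol and every Pauli channel $\Lambda$:*

1. *$\mathsf{Cost}(\Lambda)\ge\mathsf{Prod}(\Lambda)$.*
2. *A $T$-round protocol with unital data-processing channels has $\mathsf{Prod}(\Lambda)\le(n+k)T$.*
3. *If $\Lambda=\beta\Lambda_{\rm dep}+(1-\beta)\Lambda'$ for some $\beta\in[0,1]$ and Pauli channel $\Lambda'$, then*
$$\beta\sum_{u\text{ query}}g(\rho_u)\le\ln2\cdot\mathsf{Prod}(\Lambda),\qquad \beta\sum_{u\text{ query}}\sum_{a\ne0}b_a(\rho_u)\le\frac{2M}{n+k}\,\mathsf{Prod}(\Lambda).$$

*Proof.* Telescoping over the tree gives
$$\ln M+\ln2\cdot(\mathsf{Prod}-\mathsf{Cost})=\sum_{u\text{ leaf}}H(\rho_u)\le\ln M.$$
This proves part 1. In part 2, the entropy of the normalized state never decreases within a round, and it lies between $0$ and $\ln M$. For part 3, concavity of $H$ and unitality of $\Lambda'$ give $H(\Lambda\rho)\ge\beta H(\bar\rho)+(1-\beta)H(\rho)$. Sum over query nodes and apply Lemma 2. ∎

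## 4 Spike detection at height one using one ancilla and unitary processing

**Theorem 5.** *For every $0<\delta<1/2$, Problem 2 at height $\epsilon=1$ has a one-round protocol with $k=1$ and unitary data processing. It uses one single-qubit reset, one single-qubit measurement and $O(16^n/\delta)$ queries. Its entropy cost is at most two bits.*

*Proof.* Leave $S$ maximally mixed and reset the ancilla to $|0\rangle$. Let
$$W_b=I\otimes|0\rangle\langle0|+P_b\otimes|1\rangle\langle1|.$$
A *probe of $b$* applies $W_b$, then $\Lambda$, then $W_b$. On a state $(I/d)\otimes\omega$, the first gate makes the off-diagonal blocks proportional to $P_b$ and leaves the diagonal blocks proportional to $I$. The probe therefore preserves the form $(I/d)\otimes\omega$, and it maps the Bloch vector $(x,y,z)$ of $\omega$ to $(\lambda_bx,\lambda_by,z)$.

Let $m=\lceil3\cdot4^n/\delta\rceil$. For each $b\ne0$ in turn, repeat the following $m$ times: rotate the Bloch vector by $\pi/m$ about the $y$-axis, then probe $b$.

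If $\lambda_b=0$, these $m$ steps map $(0,0,z)$ to $(0,0,z\cos^m(\pi/m))$. If $\lambda_b=1$, they map it to $(0,0,-z)$. The final $z$ is thus negative exactly when there is a spike, and
$$|z|\ge\cos(\pi/m)^{m4^n}\ge1-\frac{\pi^24^n}{2m}.$$
Measuring the ancilla gives the wrong answer with probability $(1-|z|)/2\le\delta$. ∎

## 5 Tight bound on entropy cost with bounded quantum memory

For $0<\epsilon<1$, put
$$c_\epsilon=\frac{\epsilon^2}{1-\epsilon^2}\Big(4+\ln\frac1{1-\epsilon}\Big).$$

**Theorem 6.** *Let $0\le k\le n$, $0<\epsilon<1$, $0<\delta<1/2$ and $0<\eta\le1$. Define*
$$B=\frac3{16}\cdot\frac{2^{n-k}}{c_\epsilon}\,\ln\frac1{4\delta(1-\delta)}.$$

1. *Every $k$-ancilla protocol for Problem 1 or Problem 2 has entropy cost at least $(n+k)B$.*
2. *Every such $T$-round protocol with unital data-processing channels has $T\ge B$.*
3. *Problem 1 has a $k$-ancilla protocol with $T=O(2^{n-k}\epsilon^{-2}\ln(2/\delta))$ rounds, no processing between queries, and entropy cost at most $2(n+k)T$. For $\eta=1$ it makes one query per round.*

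For $\epsilon\le0.99$ and $\delta\le1/3$, the bounds for Problem 1 match up to absolute constants.

### 5.1 A chain rule for spike channels

The correction term in the next lemma depends only on the input under the depolarizing hypothesis. That input does not depend on $a$, which will let us sum over $a$.

**Lemma 4.** *Let $a\ne0$ and $|\theta|=\epsilon<1$. For all $\rho,\sigma\ge0$ on $SQ$,*
$$D(\Lambda_{\rm dep}\rho\,\|\,\Gamma_{a,\theta}\sigma)\le D(\rho\|\sigma)+c_\epsilon\,b_a(\rho).$$

*Proof.* We may assume $D(\rho\|\sigma)<\infty$ and restrict $Q$ to the support of $\sigma_Q$. Write $\Gamma=\Gamma_{a,\theta}$, $b=b_a(\rho)$ and $\ell=\ln\frac1{1-\epsilon}$. We have
$$\Gamma=(1-\epsilon)\Lambda_{\rm dep}+\epsilon\,\Gamma_{a,\theta/\epsilon}.\tag{1}$$
Hence $\Gamma\sigma\ge(1-\epsilon)\bar\sigma$. Since the logarithm is operator monotone,
$$W:=\ln\bar\sigma-\ln\Gamma\sigma\le\ell I.$$
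For every $X\ge0$, expanding the logarithms and applying data processing to $\mathrm{Tr}_S$ gives
$$g(X)+\mathrm{Tr}\,XW=D(X\|\Gamma\sigma)-D(X_Q\|\sigma_Q)\ge0.\tag{2}$$
Set
$$G=\mathrm{Tr}\,\bar\rho W,\qquad J=D(\rho\|\sigma)-D(\rho_Q\|\sigma_Q)\ge0,\qquad \Xi=\Gamma\rho-\bar\rho.$$
By (2) with $X=\bar\rho$, the lemma is equivalent to $G\le J+c_\epsilon b$.

*Step 1: the erasure loses information.* By (1), joint convexity and data processing,
$$D(\Gamma\rho\|\Gamma\sigma)\le D(\rho_Q\|\sigma_Q)+\epsilon J.$$
Use the identity in (2) with $X=\Gamma\rho$ and drop the term $g(\Gamma\rho)\ge0$. This gives
$$G+\mathrm{Tr}\,\Xi W\le\epsilon J.\tag{3}$$

*Step 2: the cross term.* By Lemma 1(4), choose $L$ with $\rho^{(a)}=(L\rho_Q+\rho_QL)/2$ and $\mathrm{Tr}\,L\rho_QL\le b$. Let $K=2/(1-\epsilon)$, and consider the positive operator
$$X=\Big(I+\frac{K\theta}2P_a\otimes L\Big)\bar\rho\Big(I+\frac{K\theta}2P_a\otimes L\Big)=\bar\rho+K\Xi+\Omega,$$
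where $\Omega=\frac{K^2\epsilon^2}4\cdot\frac Id\otimes L\rho_QL$. Then $\bar X=\bar\rho+\Omega\ge\bar\rho$. Lemma 1 and $W\le\ell I$ give
$$g(X)\le\|K\Xi\|^2_{\bar\rho+\Omega}\le K^2\epsilon^2b,\qquad \mathrm{Tr}\,\Omega W\le\frac\ell4K^2\epsilon^2b.$$
Substituting into (2) and dividing by $K$,
$$-\mathrm{Tr}\,\Xi W\le\frac GK+K\epsilon^2\Big(1+\frac\ell4\Big)b.\tag{4}$$
Adding (3) and (4) yields
$$\frac{1+\epsilon}2\,G\le\epsilon J+\frac{2\epsilon^2}{1-\epsilon}\Big(1+\frac\ell4\Big)b.$$
Since $2\epsilon\le1+\epsilon$, we conclude that $G\le J+c_\epsilon b$. ∎

### 5.2 Proof of the lower bounds

Consider a protocol for Problem 1, and let
$$\Lambda_0=(1-\eta)\,\mathrm{id}+\eta\Lambda_{\rm dep},\qquad \Lambda_{a,\theta}=(1-\eta)\,\mathrm{id}+\eta\Gamma_{a,\theta}.$$
These channels satisfy the promise. The eigenvalue of $\Lambda_{a,\theta}$ at $a$ is $1-\eta+\eta\theta$.

Fix $a\ne0$. Under $\Lambda_0$, one of the events $\{\hat\lambda_a\le1-\eta\}$ and $\{\hat\lambda_a\ge1-\eta\}$ has probability at least $1/2$. The first is a failure under $\Lambda_{a,\epsilon}$, and the second is a failure under $\Lambda_{a,-\epsilon}$. We can therefore choose $\theta_a=\pm\epsilon$ and an event $E_a$ such that, with $\Lambda_a=\Lambda_{a,\theta_a}$,
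$$\mathbb P_{\Lambda_0}(E_a)\ge\tfrac12,\qquad \mathbb P_{\Lambda_a}(E_a)\le\delta.\tag{5}$$
For Problem 2, (5) holds with $\eta=1$, $\theta_a=\epsilon$, and $E_a$ the event that no spike is reported. In both cases, data processing gives
$$D(\mathbb P_{\Lambda_0}\|\mathbb P_{\Lambda_a})\ge\frac12\ln\frac1{4\delta(1-\delta)}.\tag{6}$$

Let $\rho_u$ and $\sigma_u$ be the operators at node $u$ under $\Lambda_0$ and $\Lambda_a$. At a control node, the sum of $D(\rho_v\|\sigma_v)$ over the children $v$ is at most $D(\rho_u\|\sigma_u)$. At a query node, joint convexity and Lemma 4 give
$$D(\Lambda_0\rho_u\|\Lambda_a\sigma_u)\le D(\rho_u\|\sigma_u)+\eta\,c_\epsilon b_a(\rho_u).$$
The divergence at the root is zero. Telescope over the tree and trace out $SQ$ at the leaves. Summing over $a$ and applying Lemma 3(3) with $\beta=\eta$, we obtain
$$\sum_{a\ne0}D(\mathbb P_{\Lambda_0}\|\mathbb P_{\Lambda_a})\le c_\epsilon\,\frac{2M}{n+k}\,\mathsf{Prod}(\Lambda_0).$$
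Together with (6) and $4^n-1\ge\frac34\cdot4^n$, this shows $\mathsf{Prod}(\Lambda_0)\ge(n+k)B$. Parts 1 and 2 of the theorem now follow from parts 1 and 2 of Lemma 3. ∎

### 5.3 Proof of the upper bound

We use the protocol of [2], repeating the channel as in [20] when the noise is weak.

The Pauli group on $n-k$ qubits, modulo phases, is covered by at most $2^{n-k}+1$ maximal commuting subgroups. For each such subgroup $\mathsf L$, prepare $k$ Bell pairs between $S$ and $Q$, and a stabilizer state of $\mathsf L$ on the remaining qubits of $S$. Apply $\Lambda$ a total of $r$ times, undo the preparation circuit, and measure every qubit. Such a round uses $n+k$ resets and $n+k$ single-qubit measurements.

Let $x$ be the total Pauli error. The outcome reveals $(-1)^{\langle a,x\rangle}$ for every $a\in\mathbb Z_2^{2k}\times\mathsf L$, and this sign has mean $\lambda_a^r$. By Hoeffding's inequality, $\lceil512\,\epsilon^{-2}\ln(2/\delta)\rceil$ rounds per subgroup estimate each $\lambda_a^r$ to error less than $\epsilon/16$, with failure probability at most $\delta$.

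If $\eta>1/4$, take $r=1$. Otherwise take $r=\lfloor1/(4\eta)\rfloor$. All eigenvalues then lie in $[1-2\eta,1]$, where the derivative of $\lambda\mapsto\lambda^r$ is at least $r/2\ge1/(16\eta)$. Clip the estimate to the image of this interval and take its $r$th root. The resulting error is less than $\epsilon\eta$. ∎

## 6 Lower bound on entropy cost with few measurements

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for $0<\epsilon\le1/24$. Every $T$-round protocol with $k$ ancillas that solves Problem 1 with $\eta=1$ and $\delta=1/3$ satisfies*
$$16^k\,\mathsf{Cost}(\Lambda_{\rm dep})+2^{n+k}\,T\ge c\,\frac{4^n}{\epsilon^2}.$$
*The data-processing channels may be arbitrary.*

For $k=O(\log n)$ and $T=\mathrm{poly}(n)$, this gives Theorem 3. For fixed $\epsilon$, the protocol of [1], with the repair in [5], has such $k$ and $T$ and makes $4^n\mathrm{poly}(n)$ queries. Each of its control nodes costs at most $n+k$ bits, so its cost is $4^n\mathrm{poly}(n)$.

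### 6.1 A perturbation lemma

For $X,Y\ge0$, let $A_1=2X+Y$, $A_2=X+2Y$ and $A=(A_1+A_2)/2$. Define
$$F(X,Y)=D(A_1\|A)+D(A_2\|A)=\varphi(A_1)+\varphi(A_2)-2\varphi(A).$$
This function is jointly convex, additive over direct sums, and nonincreasing under channels. It is smooth in directions supported on the support of $X+Y$.

Its gradient in $X$ is $\nabla F=2\ln A_1+\ln A_2-3\ln A$. Since $\frac23A\le A_i\le\frac43A$, the operator norm of the gradient is at most $3\ln\frac32$. Since $A_1\ge2X$ and $A_2\ge X$, Lemma 1(1) bounds the second derivative. We obtain
$$\|\nabla F\|_\infty\le2,\qquad \frac{d^2}{dt^2}F(X+t\Xi,Y)\Big|_{t=0}\le3\|\Xi\|_X^2\tag{7}$$
for every Hermitian $\Xi$ supported on the support of $X$.

**Lemma 5.** *Let $\mathcal K$ be a channel from a register $R_0$ to a register $R$. Suppose it is an equal mixture of some channel and the channel that always outputs the maximally mixed state $\pi$. Let $x,y\ge0$ act on $R_0Q$. Let $\Xi$ be Hermitian and supported on the support of $\pi\otimes x_Q$, with $\mathrm{Tr}_R\,\Xi=0$. Then every channel $\mathcal G$ with input $RQ$ and $\mathcal G(\mathcal Kx+\Xi)\ge0$ satisfies*
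$$F\big(\mathcal G(\mathcal Kx+\Xi),\,\mathcal G\mathcal Ky\big)\le F(x,y)+130\,\|\Xi\|^2_{\pi\otimes x_Q}.$$

The operator $\mathcal Kx+\Xi$ itself need not be positive.

*Proof.* Put $X=\mathcal Kx$, $Y=\mathcal Ky$ and $q=\|\Xi\|_X^2$. Since $X\ge\frac12\pi\otimes x_Q$, we have $q\le2\|\Xi\|^2_{\pi\otimes x_Q}$. Joint convexity and data processing give
$$2F(X,Y)-F(X_Q,Y_Q)\le F(x,y).\tag{8}$$

By Lemma 1(4), write $\Xi=(LX+XL)/2$, where $\Omega:=LXL$ has trace at most $q$. Consider the curve
$$X_t=X+t\Xi+t^2\Omega=\tfrac12(I+tL)X(I+tL)+\tfrac12X+\tfrac12t^2\Omega.$$
It satisfies $X_t\ge X/2$ and $X_t\ge t^2\Omega/2$. Using Lemma 1(1) and $\|\Omega\|_\Omega^2=\mathrm{Tr}\,\Omega$,
$$\|\Xi+2t\Omega\|_{X_t}\le\sqrt{2q}+\sqrt{8q}=\sqrt{18q}.$$
By (7), the second derivative of $t\mapsto F(X_t,Y)$ is at most $54q+4q$. With $G=\nabla F(X,Y)$, it follows that
$$F(X_{\pm1},Y)\le F(X,Y)\pm\mathrm{Tr}\,G\Xi+29q.$$

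For a channel $\mathcal N$, let $G_{\mathcal N}=\mathcal N^\dagger(\nabla F(\mathcal NX,\mathcal NY))$. This operator has norm at most $2$. Data processing and convexity give
$$F(X_{\pm1},Y)\ge F(\mathcal NX_{\pm1},\mathcal NY)\ge F(\mathcal NX,\mathcal NY)\pm\mathrm{Tr}\,G_{\mathcal N}\Xi-2q.$$
Comparing the last two displays,
$$|\mathrm{Tr}(G-G_{\mathcal N})\Xi|\le F(X,Y)-F(\mathcal NX,\mathcal NY)+31q.\tag{9}$$
Apply (9) with $\mathcal N=\mathrm{Tr}_R$, for which $\mathrm{Tr}\,G_{\mathcal N}\Xi=0$, and with $\mathcal N=\mathcal G$. Adding the two bounds and using (8),
$$F(\mathcal GX,\mathcal GY)+\mathrm{Tr}\,G_{\mathcal G}\Xi\le F(x,y)+62q.$$

Finally, the hypothesis gives $\mathcal GX+t\,\mathcal G\Xi\ge(1-t)\mathcal GX$ for $0\le t\le1$. Taylor's formula, (7) and Lemma 1(1, 2) then show that
$$F(\mathcal G(X+\Xi),\mathcal GY)\le F(\mathcal GX,\mathcal GY)+\mathrm{Tr}\,G_{\mathcal G}\Xi+3q.$$
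The total error is $65q\le130\|\Xi\|^2_{\pi\otimes x_Q}$. ∎

### 6.2 Proof of Theorem 7

Choose $\theta_a$ and $E_a$ as in (5), with $\eta=1$. Let $p(u)$ and $p_a(u)$ be the probabilities of reaching node $u$ under $\Lambda_{\rm dep}$ and $\Gamma_{a,\theta_a}$. The probabilities of $E_a$ under these channels differ by at least $1/6$. In the definition of $F$, applied to the two leaf distributions, each $A_i/3$ is therefore at total variation distance at least $1/36$ from $A/3$. Pinsker's inequality gives
$$\sum_{u\text{ leaf}}F(p(u),p_a(u))\ge\frac1{108}.\tag{10}$$

**The dynamics of one round.** Fix $a\ne0$ and write $\theta=\theta_a$. Fix a round that starts at node $u$ and has $m$ queries, separated by channels $\mathcal C_1,\dots,\mathcal C_{m-1}$. Let $\rho_t$ and $\sigma_t$ be the operators just before query $t$ under $\Lambda_{\rm dep}$ and $\Gamma_{a,\theta}$. For $i,j\in\{0,1\}$, define maps on $Q$ by
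$$\mathcal T_t^{ij}(U)=\mathrm{Tr}_S\big[(P_a^i\otimes I)\,\mathcal C_t(P_a^j\otimes U/d)\big].$$
Then
$$\sigma^{(0)}_{t+1}=\mathcal T_t^{00}\sigma_t^{(0)}+\theta\,\mathcal T_t^{01}\sigma_t^{(a)},\qquad \sigma^{(a)}_{t+1}=\mathcal T_t^{10}\sigma_t^{(0)}+\theta\,\mathcal T_t^{11}\sigma_t^{(a)}.\tag{11}$$
The operators $\rho_t$ obey the same equations with $\theta=0$.

For $r,s\in\{\pm1\}$, the map $\sum_{i,j}r^is^j\mathcal T_t^{ij}$ is completely positive, because $I+rP_a\ge0$ and $I+sP_a\ge0$. Averaging shows that $\mathcal T_t^{00}\pm\mathcal T_t^{10}$ and $\mathcal T_t^{00}\pm\mathcal T_t^{11}$ are completely positive. Also, $\mathcal T_t^{00}$ preserves the trace.

**A second realization of the dynamics.** We now generate (11) by channels in which the transfer $\mathcal T^{01}_t$ from the system to the ancillas uses a separate register. Let $R_0$ be an auxiliary qubit, used only in the analysis. Write
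$$[U,V]=\tfrac12(I\otimes U+Z\otimes V)$$
for operators on $R_0Q$, where $Z$ is the Pauli matrix. Let $\mathcal K$ measure $Z$ on $R_0$ and, on outcome $r=\pm1$, prepare the state
$$\frac{I\otimes I+4\theta r\,Z\otimes I+8\theta r\,I\otimes P_a}{2d}$$
on $R=R_0S$. Since $12\epsilon\le1/2$, this channel satisfies the hypothesis of Lemma 5.

For an operator $W$ on $R_0SQ$, put $U_W=\mathrm{Tr}_{R}W$ and $V_W=\mathrm{Tr}_{R}[Z_{R_0}W]$. Define
$$\mathcal G_t(W)=\tfrac12\big[\mathrm{Tr}_S\,\mathcal C_t(\mathrm{Tr}_{R_0}W),\,0\big]+\tfrac14\big[\mathcal T_t^{00}U_W,\,\mathcal T_t^{10}U_W\big]+\tfrac14\big[\mathcal T_t^{00}U_W,\,\mathcal T_t^{11}V_W\big].$$
Each of the three brackets defines a channel. For the third, measure $Z$ with outcome $s$, apply the instrument $\{(\mathcal T_t^{00}+rs\mathcal T_t^{11})/2\}_{r=\pm1}$, and store $r$ in $R_0$. The second is obtained in the same way from $\{(\mathcal T_t^{00}+r\mathcal T_t^{10})/2\}_{r=\pm1}$. Direct substitution gives
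$$\mathcal G_t\mathcal K[U,V]=\big[\mathcal T_t^{00}U+4\theta\,\mathcal T_t^{01}V,\ \tfrac14\mathcal T_t^{10}U+\theta\,\mathcal T_t^{11}V\big].\tag{12}$$
By (11), the positive operators $y_t=[\sigma_t^{(0)},\sigma_t^{(a)}/4]$ satisfy $y_{t+1}=\mathcal G_t\mathcal Ky_t$.

**A comparison sequence.** Set $x_t=[\rho_t^{(0)},V_t]$, where
$$V_1=\tfrac14\rho_1^{(a)},\qquad V_{t+1}=\tfrac14\rho_{t+1}^{(a)}+\theta\,\mathcal T_t^{11}V_t.$$
The map $[U,V]\mapsto[\mathcal T_t^{00}U,\mathcal T_t^{11}V]$ is implemented by a channel. Its positivity gives $\pm V_t\le\rho_t^{(0)}$ by induction, so $x_t\ge0$.

Put $\nu_t=\|V_t\|_{\rho_t^{(0)}}$. Lemma 1(2, 5), applied to the same channel, gives $\nu_{t+1}\le\frac14\sqrt{b_a(\rho_{t+1})}+\epsilon\nu_t$. Hence $\nu_{t+1}^2\le b_a(\rho_{t+1})+\nu_t^2/2$, and
$$\nu_t^2\le\sum_{j\le t}2^{j-t}\,b_a(\rho_j).\tag{13}$$

**The dimension count.** Give the traceless Hermitian operators on $S$ the inner product $\mathrm{Tr}(OO')/d$. The operators $P_a$ with $a\ne0$ form an orthonormal basis. Consider the real-linear map
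$$O\longmapsto\big(U\mapsto\mathrm{Tr}_S\,\mathcal C_t(O\otimes U/d)\big).$$
It does not depend on $a$. Its values are Hermiticity-preserving maps on $Q$, so its rank is at most $16^k$. Let $O_{a,t}$ be the projection of $P_a$ onto the orthogonal complement of its kernel, and put $w_{a,t}=\mathrm{Tr}(O_{a,t}^2)/d$. Then
$$\mathrm{Tr}_S\,\mathcal C_t(O_{a,t}\otimes U/d)=\mathcal T_t^{01}U,\qquad \sum_{a\ne0}w_{a,t}\le16^k.\tag{14}$$

Let $\Xi_t=-8\theta\,I\otimes O_{a,t}\otimes V_t/(2d)$. Then $\mathrm{Tr}_R\,\Xi_t=0$, and (14) gives $\mathcal G_t\Xi_t=[-4\theta\,\mathcal T_t^{01}V_t,\,0]$. By (12), $x_{t+1}=\mathcal G_t(\mathcal Kx_t+\Xi_t)$. Lemma 5 and Lemma 1(5) now give
$$F(x_{t+1},y_{t+1})\le F(x_t,y_t)+C\epsilon^2w_{a,t}\nu_t^2,\qquad C=130\cdot64.$$

**The two ends of the round.** The operators $x_1$ and $y_1$ are $p(u)$ and $p_a(u)$ times a common state. So $F(x_1,y_1)=F(p(u),p_a(u))$.

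For the last query, apply Lemma 5 with
$$\mathcal K'[U,V]=\frac{I\otimes U+4\theta P_a\otimes V}d,\qquad \Xi=-\frac{4\theta P_a\otimes V_m}d,$$
and with $\mathcal G$ the final measurement. The channel $\mathcal K'$ measures $Z$ and prepares $(I\pm4\theta P_a)/d$, so it satisfies the hypothesis. Moreover, $\mathcal K'y_m=\Gamma_{a,\theta}\sigma_m$ and $\mathcal K'x_m+\Xi=\bar\rho_m$. If $v$ ranges over the outcomes of the round, we obtain
$$\sum_vF(p(v),p_a(v))-F(p(u),p_a(u))\le C\epsilon^2\Big(\sum_{t<m}w_{a,t}\nu_t^2+\nu_m^2\Big).$$

**Summing over spikes and rounds.** Sum the last inequality over $a\ne0$. For the terms with $t<m$, use (13), the bound $b_a\le6g$ from Lemma 2, and (14). For the last term, use (13) and $\sum_ab_a(\rho_j)\le2Mp(u)$. The right-hand sides sum to at most
$$C\epsilon^2\Big(12\cdot16^k\sum_{t\le m}g(\rho_t)+4Mp(u)\Big).$$
Now sum over all rounds in the tree. The left-hand sides telescope from $F(1,1)=0$, and the weights $p(u)$ sum to at most $T$. By (10) and Lemma 3(3) with $\beta=1$,
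$$\frac{4^n-1}{108}\le C\epsilon^2\big(12\ln2\cdot16^k\,\mathsf{Prod}(\Lambda_{\rm dep})+4MT\big).$$
Lemma 3(1) completes the proof. ∎

## References

[1] Sitan Chen and W. Gong. Efficient Pauli channel estimation with logarithmic quantum memory. arXiv:2309.14326.

[2] Senrui Chen, S. Zhou, A. Seif and L. Jiang. Quantum advantages for Pauli channel estimation. *Phys. Rev. A* 105, 032435 (2022).

[3] Senrui Chen, C. Oh, S. Zhou, H.-Y. Huang and L. Jiang. Tight bounds on Pauli channel learning without entanglement. *Phys. Rev. Lett.* 132, 180805 (2024).

[4] M. Kim and C. Oh. On the fundamental resource for exponential advantage in quantum channel learning. arXiv:2507.11089.

[5] Y.-Z. Wang, Y.-R. Xiao, M.-Y. Li, S. Wu and Z.-B. Chen. Weakly-driven quantum walks for memory-constrained Pauli channel learning. Preprint (2025).

[6] H. Kwon, S. H. Lie and L. Jiang. Universal sample complexity bounds in quantum learning theory via Fisher information matrix. arXiv:2602.21510.

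[7] H. Kang, S. Jeon and C. Oh. Bound entanglement is insufficient for an exponential quantum learning advantage. arXiv:2607.19017.

[8] Y. Tao and H. Shen. Structural lower bounds for quantum property estimation with persistent memory. arXiv:2611.05792.

[9] O. Fawzi, A. Oufkir and D. Stilck França. Lower bounds on learning Pauli channels with individual measurements. arXiv:2301.09192.

[10] S. Zhou. Limits of noisy quantum metrology with restricted quantum controls. *Phys. Rev. Lett.* 133 (2024).

[11] R. Landauer. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.* 5, 183 (1961).

[12] D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028.

[13] L. Gao and C. Rouzé. Complete entropic inequalities for quantum Markov chains. arXiv:2102.04146.

[14] K. Fang, O. Fawzi, R. Renner and D. Sutter. A chain rule for the quantum relative entropy. arXiv:1909.05826.

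[15] G. Gasbarri and M. Hoogsteder-Riera. Single-letter chain rule for quantum relative entropy. arXiv:2510.16918.

[16] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. Kasevich. Interaction-free measurement. *Phys. Rev. Lett.* 74, 4763 (1995).

[17] C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing* 12 (2016).

[18] E. Knill and R. Laflamme. Power of one bit of quantum information. *Phys. Rev. Lett.* 81, 5672 (1998).

[19] D. Petz. Monotone metrics on matrix spaces. *Linear Algebra Appl.* 244, 81 (1996).

[20] S. T. Flammia and J. J. Wallman. Efficient estimation of Pauli channels. *ACM Trans. Quantum Comput.* 1 (2020).

[21] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 543 (1979).

## Appendix A The entropy cost of learning Pauli error rates

For adaptive, ancilla-free protocols with unital processing, [9] proves that learning the error rates to $\ell_1$ error $\epsilon$ takes $\Omega(4^n/\epsilon^2)$ rounds, and $\Omega(2^{2.5n}/\epsilon^2)$ rounds when $\epsilon$ is exponentially small. Lemma 3 gives the optimal exponent.

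**Theorem 8.** *Let $0\le k\le n$ and $0<\epsilon\le1/1200$. Consider learning the error rates of an arbitrary Pauli channel to $\ell_1$ error $\epsilon$, with probability $2/3$ and $k$ ancillas. The optimal entropy cost is $\Theta(n2^{3n-k}/\epsilon^2)$. With unital data processing, the optimal number of rounds is $\Theta(2^{3n-k}/\epsilon^2)$.*

*Proof.* For the upper bounds, run the experiments of Section 5.3 with $r=1$ and $\lceil3\cdot4^n/\epsilon^2\rceil$ rounds per subgroup. Then $\mathbb E\|\hat\lambda-\lambda\|_2^2\le\epsilon^2/3$. The inverse Walsh–Hadamard transform $\hat p$ of $\hat\lambda$ satisfies
$$\|\hat p-p\|_1\le2^n\|\hat p-p\|_2=\|\hat\lambda-\lambda\|_2.$$
Markov's inequality gives the required success probability.

For the lower bounds, put $j=4^n-1$ and let $\mathsf W$ be the orthogonal matrix with entries $2^{-n}(-1)^{\langle a,x\rangle}$. Let $\mathcal B$ be the set of vectors $v\in\mathbb R^{4^n}$ with
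$$\sum_xv_x=0,\qquad \|v\|_\infty\le1,\qquad \|\mathsf Wv\|_\infty\le1.$$
Vaaler's theorem [21] states that every $j$-dimensional central section of a cube $[-1,1]^N$ has volume at least $2^j$. The map $v\mapsto(v,\mathsf Wv)$ multiplies lengths by $\sqrt2$ and sends $\mathcal B$ onto such a section. Hence $\mathcal B$ has volume at least $2^{j/2}$.

A $j$-dimensional ball of radius $\sqrt j/10$ has volume at most $(2\pi e/100)^{j/2}$. So $\mathcal B$ contains at least $e^j$ points at pairwise Euclidean distance at least $\sqrt j/10$. Their coordinates differ by at most $2$, so their pairwise $\ell_1$ distances are at least $j/200$.

Let $\theta=600\epsilon\le1/2$. For each of these points $v$, let $\Lambda_v$ have error rates $4^{-n}(1+\theta v_x)$. These rate vectors are more than $2\epsilon$ apart in $\ell_1$. Each $\Lambda_v$ is an equal mixture of $\Lambda_{\rm dep}$ and a Pauli channel, and it has $|\lambda_a|\le\theta2^{-n}$ for $a\ne0$. By Fano's inequality, some $v$ satisfies
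$$D(\mathbb P_{\Lambda_v}\|\mathbb P_{\Lambda_{\rm dep}})\ge\tfrac23j-\ln2\ge4^n/4.$$

On the other hand, Lemma 1(3, 5) gives, for all $\rho,\sigma\ge0$,
$$D(\Lambda_v\rho\|\bar\sigma)=D(\Lambda_v\rho\|\bar\rho)+D(\rho_Q\|\sigma_Q)\le\theta^24^{-n}\sum_{a\ne0}b_a(\rho)+D(\rho\|\sigma).$$
Telescoping as in Section 5.2 and applying Lemma 3(3) with $\beta=1/2$,
$$D(\mathbb P_{\Lambda_v}\|\mathbb P_{\Lambda_{\rm dep}})\le\theta^24^{-n}\,\frac{4M}{n+k}\,\mathsf{Prod}(\Lambda_v).$$
Therefore $\mathsf{Prod}(\Lambda_v)\ge(n+k)2^{3n-k}/(16\theta^2)$. Both lower bounds follow from Lemma 3(1, 2). ∎
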